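\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,geometry}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\title[Locality and nonlocality of random quantum correlations]
{Locality and nonlocality of random quantum correlations: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\gamma=(\langle u_i,v_j\rangle)_{i,j=1}^n$, where the $2n$ vectors are
independent and uniform on the unit sphere of $\R^m$, $m\geq 2$.
Gonz\'alez-Guill\'en, Jim\'enez, Palazuelos and Villanueva showed that, with
probability tending to one as $n\to\infty$, $\gamma$ is nonlocal if
$m/n\leq\alpha_0\approx 0.004$ and local if $m/n$ is a constant larger than
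$2$. We give a short, self-contained proof of both statements, with $0.008$ in
place of $0.004$. In the first case $\gamma$ violates the Bell inequality whose
coefficients are its own entries. In the second case a one-line recursion
produces a local model. The proof uses no random matrix theory, and neither
Grothendieck's nor Khintchine's inequality.
\end{abstract}

\maketitle

\section*{Introduction}

Bell \cite{Bell} discovered that two separated observers who share an entangled
state can produce correlations which shared randomness cannot reproduce.
Suppose that each observer chooses one of $n$ measurements with outcomes
$\pm1$, and let $\gamma_{i,j}$ be the expected product of the outcomes for the
choices $i$ and $j$. By a theorem of Tsirelson \cite{Tsirelson}, the matrices
allowed by quantum mechanics are exactly those of the form
$\gamma_{i,j}=\langle u_i,v_j\rangle$, with $u_i,v_j$ unit vectors in a real
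Hilbert space. Shared randomness alone gives the polytope
\[
\mathcal L=\operatorname{conv}\big\{(\sigma_i\tau_j)_{i,j=1}^n:
\sigma,\tau\in\{-1,1\}^n\big\}.
\]
A matrix is called \emph{local} if it lies in $\mathcal L$, and
\emph{nonlocal} otherwise.

Gonz\'alez-Guill\'en, Jim\'enez, Palazuelos and Villanueva \cite{GJPV} asked
which alternative is typical when the vectors are drawn at random in $\R^m$,
and found that the answer depends on the ratio $\alpha=m/n$. The purpose of
this note is to give an elementary proof of their main theorem, in the
following form.

\begin{theorem}\label{main}
Let $u_1,\dots,u_n,v_1,\dots,v_n$ be independent and uniformly distributed on
the unit sphere of $\R^m$, where $m=m(n)\geq2$. Put $\alpha=m/n$ and
$\gamma=(\langle u_i,v_j\rangle)_{i,j=1}^n$.
\begin{itemize}
\item[a)] If $\alpha\leq 0.008$, then $\Pr(\gamma\text{ is nonlocal})\to1$ as
$n\to\infty$.
\item[b)] If $\alpha>2$ is constant, or more generally if $\alpha\geq\beta$ for
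a constant $\beta>2$, then $\Pr(\gamma\text{ is local})\to1$ as $n\to\infty$.
\end{itemize}
\end{theorem}

The case $m=1$ has to be left out of part a), since then $\gamma$ is a vertex
of $\mathcal L$.

In \cite{GJPV}, part a) is obtained for $\alpha\leq\alpha_0\approx0.004$. That
proof combines the Marchenko--Pastur law, a coupling theorem for gaussian and
Haar orthogonal matrices, and Grothendieck's inequality.
Gonz\'alez-Guill\'en, Lancien, Palazuelos and Villanueva \cite{GLPV} later
reached $\alpha\leq0.1269$, by means of the singular value decomposition of
bi-orthogonally invariant matrices, trace norm estimates and L\'evy's lemma. We
do not recover their larger range.

Our proof of part a) tests $\gamma$ against itself. The sum
$\sum_{i,j}\gamma_{i,j}^2$ is estimated by Chebyshev's inequality, and the
corresponding maximum over $\mathcal L$ by one gaussian integral. The idea of
testing the inner product kernel against itself comes from Grothendieck's lower
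bound $\pi/2$ for his constant \cite{Grothendieck}; Alon and Naor \cite{AN}
present that example with random vectors, for $n$ much larger than $m$. The
gaussian integral, known as the Hubbard--Stratonovich transformation, is what
allows us to take $m$ proportional to $n$. It is a standard tool for the
Hopfield model, and Proposition \ref{signed} below is a bound on the ground
state energy of a model of that kind. For gaussian vectors, sharper bounds
follow from comparison theorems \cite{Stojnic}.

For part b) we keep from \cite{GJPV} the observation that a matrix with short
rows is local. There it is deduced, by duality, from Khintchine's inequality
with the optimal constant $\sqrt2$, which is a theorem of Szarek \cite{Szarek}
(see also \cite{LO,TT}). We replace both steps by an explicit local model
(Lemma \ref{recursion}). The statement of that lemma also follows from Szarek's
theorem, so its interest lies in the direct proof. The model is a discrete
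martingale which slows down near $\pm1$. Such processes are used for rounding
semidefinite programs in \cite{ABGNSS,EN}, and recursive constructions of
bounded functions with controlled Fourier coefficients are classical in
harmonic analysis \cite{Fournier,PS}.

Section \ref{sec:prelim} collects the facts we need about $\mathcal L$ and
about a single entry of $\gamma$. Parts a) and b) of Theorem \ref{main} are
then proved, with bounds on the failure probabilities, in Sections \ref{sec:a}
and \ref{sec:b}.

\section{Preliminary results}\label{sec:prelim}

Throughout, $u_i$, $v_j$, $\alpha$ and $\gamma$ are as in Theorem \ref{main},
and $\|\cdot\|$ is the euclidean norm.

We use two immediate consequences of the definition of $\mathcal L$. First, for
any real matrix $(a_{i,j})$, every $\ell\in\mathcal L$ satisfies the \emph{Bell
inequality}
\begin{equation}\label{bell}
\sum_{i,j}a_{i,j}\ell_{i,j}\leq
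\max_{\sigma,\tau\in\{-1,1\}^n}\sum_{i,j}a_{i,j}\sigma_i\tau_j .
\end{equation}
Second, the cube $[-1,1]^n$ is the convex hull of the sign vectors, so
$(x_iy_j)_{i,j}\in\mathcal L$ for all $x,y\in[-1,1]^n$. By averaging, if
$F_i,G_j$ are $[-1,1]$-valued random variables on a finite probability space,
then
\begin{equation}\label{model}
\big(\E[F_iG_j]\big)_{i,j=1}^n\in\mathcal L .
\end{equation}

Now let $u$ be uniform on the unit sphere of $\R^m$, let $w$ be a fixed unit
vector, and set
\[
X=\sqrt m\,|\langle u,w\rangle|,\qquad \kappa_m=\E X,\qquad
\kappa=\sqrt{2/\pi}.
\]
By rotational invariance, the law of $X$ does not depend on $w$. The following
standard estimates compare $X$ with the modulus of a gaussian variable.

\begin{lemma}\label{coordinate}
For every $m\geq2$:
\begin{itemize}
\item[(i)] $\E X^2=1$ and $\E X^4\leq3$;
\item[(ii)] $\E e^{tX^2}\leq(1-2t)^{-1/2}$ for $0\leq t<1/2$;
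\item[(iii)] $\E e^{tX}\leq e^{\kappa_mt+t^2/2}$ for $t\geq0$;
\item[(iv)] $\kappa_m<1$, and $\kappa_m\to\kappa$ as $m\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
Write a standard gaussian vector of $\R^m$ as $\sqrt m\,Ru$, where $R\geq0$ is
independent of $u$ and $\E R^2=1$. Its component $g$ along $w$ is a standard
gaussian variable, with $|g|=RX$ and $\E|g|=\kappa$. Hence $\E X^2=1$ and, by
Jensen's inequality,
\[
\kappa_m=\frac{\kappa}{\E R}\geq\kappa,\qquad
\E X^k=\frac{\E|g|^k}{\E R^k}\leq\E|g|^k\quad(k\geq2).
\]
This gives (i), and also (ii) on expanding the exponential. Completing the
square shows that
$\E e^{t|g|}=2e^{t^2/2}\Pr(g\leq t)\leq e^{t^2/2}(1+\kappa t)$, because the
density of $g$ is at most $\kappa/2$. Comparing power series again, we obtain
\[
\E e^{tX}\leq\E e^{t|g|}+(\kappa_m-\kappa)t\leq e^{t^2/2}(1+\kappa_mt),
\]
which implies (iii). Finally, $\kappa_m^2<\E X^2=1$ because $X$ is not
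constant, and $\E R\to1$ because $\E|R-1|\leq\E|R^2-1|\leq\sqrt{2/m}$.
\end{proof}

\begin{remark}\label{independence}
Conditionally on $u_i$, the variables $\sqrt m\,|\gamma_{i,j}|$,
$j=1,\dots,n$, are independent copies of $X$. They are therefore independent
copies of $X$ unconditionally, and the same holds along each column. Two
entries which share neither a row nor a column involve disjoint sets of
vectors. Thus all $n^2$ variables $\sqrt m\,|\gamma_{i,j}|$ are pairwise
independent.
\end{remark}

\section{Nonlocality for small $\alpha$: Part a) of Theorem \ref{main}}
\label{sec:a}

Define
\[
M_u=\max_{\sigma\in\{-1,1\}^n}\Big\|\sum_{i=1}^n\sigma_iu_i\Big\|,\qquad
M_v=\max_{\tau\in\{-1,1\}^n}\Big\|\sum_{j=1}^n\tau_jv_j\Big\|.
\]
If $\gamma$ is local, then (\ref{bell}) with
$a_{i,j}=\ell_{i,j}=\gamma_{i,j}$ gives
\begin{equation}\label{self}
\sum_{i,j}\gamma_{i,j}^2\leq\max_{\sigma,\tau}
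\Big\langle\sum_i\sigma_iu_i,\sum_j\tau_jv_j\Big\rangle\leq M_uM_v .
\end{equation}
The left-hand side has mean $n^2/m$. The next proposition shows that, for small
$\alpha$, the right-hand side is unlikely to be much larger than
$\kappa_m^2n^2/m$.

\begin{prop}\label{signed}
For $K>2$ let
\[
B=\frac{K}{K-2}\,\kappa_m^2+\alpha K\ln K .
\]
Then, for every $\eta>0$,
\[
\Pr\Big(\frac{m}{n^2}M_u^2\geq B+\eta\Big)\leq e^{-\eta n/(2K)}.
\]
\end{prop}

\begin{proof}
Let $z$ be a standard gaussian vector in $\R^m$, independent of the $u_i$, so
that $e^{\|y\|^2/2}=\E_ze^{\langle y,z\rangle}$ for every $y\in\R^m$. Apply
this to $y=\sqrt{m/(Kn)}\sum_i\sigma_iu_i$, where $\sigma$ attains $M_u$. Since
$\sigma_i\langle u_i,z\rangle\leq|\langle u_i,z\rangle|$, we get
\[
\exp\Big(\frac{mM_u^2}{2Kn}\Big)\leq
\E_z\prod_{i=1}^n\exp\Big(\sqrt{\frac m{Kn}}\,|\langle u_i,z\rangle|\Big).
\]
For fixed $z$, the $n$ factors are independent copies of $e^{tX}$, with
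$t=\|z\|/\sqrt{Kn}$. By Lemma \ref{coordinate}(iii) and the inequality between
the arithmetic and geometric means,
\[
\ln\E e^{tX}\leq\kappa_mt+\frac{t^2}2
\leq\frac{\kappa_m^2}{2(K-2)}+\frac{(K-1)t^2}{2}.
\]
Integrating first over the $u_i$ and then over $z$ therefore yields
\begin{align*}
\E\exp\Big(\frac{mM_u^2}{2Kn}\Big)
&\leq\exp\Big(\frac{n\kappa_m^2}{2(K-2)}\Big)\,
\E_z\exp\Big(\frac{K-1}{2K}\|z\|^2\Big)\\
&=\exp\Big(\frac{n\kappa_m^2}{2(K-2)}\Big)K^{m/2}
=\exp\Big(\frac{nB}{2K}\Big).
\end{align*}
Markov's inequality completes the proof.
\end{proof}

It remains to choose $K$ so that $B$ stays below $1$.

\begin{theorem}\label{nonlocal}
There is an absolute constant $C$ such that
$\Pr(\gamma\text{ is local})\leq C/n^2$ whenever $2\leq m\leq0.008\,n$.
\end{theorem}

\begin{proof}
By Remark \ref{independence} and Lemma \ref{coordinate}(i), the variable
$S=\frac m{n^2}\sum_{i,j}\gamma_{i,j}^2$ has mean $1$ and variance at most
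$2/n^2$. Suppose that $K>2$ and $\eta>0$ satisfy $B\leq1-2\eta$. If $S>1-\eta$,
and both $\frac m{n^2}M_u^2$ and $\frac m{n^2}M_v^2$ are smaller than $B+\eta$,
then (\ref{self}) fails. So Chebyshev's inequality and Proposition
\ref{signed}, which applies equally to $M_v$, give
\begin{equation}\label{failure}
\Pr(\gamma\text{ is local})\leq\frac{2}{\eta^2n^2}+2e^{-\eta n/(2K)}.
\end{equation}

Since $2/\pi<0.64$, Lemma \ref{coordinate}(iv) provides an absolute constant
$m_0\geq2$ such that $\kappa_m^2\leq0.64$ for all $m>m_0$. For these $m$ we
take $K=10$ and $\eta=0.005$, which is allowed because
\[
B\leq0.8+0.08\ln10<0.99 .
\]
For the finitely many values $2\leq m\leq m_0$ we have $\kappa_m<1$, so we can
fix $K$ and $\eta$ with $\frac K{K-2}\kappa_m^2\leq1-3\eta$ for all of them.
As $\alpha\leq m_0/n$, we then have $B\leq1-2\eta$ for all large $n$.

In both cases (\ref{failure}) holds with absolute constants $K$ and $\eta$, as
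soon as $n$ exceeds an absolute constant. The remaining values of $n$ are
covered by enlarging $C$.
\end{proof}

\section{Locality for $\alpha>2$: Part b) of Theorem \ref{main}}\label{sec:b}

\begin{theorem}\label{local}
For every $\beta>2$ there is $c=c(\beta)>0$ such that, whenever
$m\geq\beta n$, the matrix $\gamma$ is local with probability at least
$1-2n^2e^{-cn}$.
\end{theorem}

In our local model the observers share independent uniform signs
$\varepsilon_1,\dots,\varepsilon_n$, and the second observer answers
$\varepsilon_j$ to the $j$-th measurement. The following lemma supplies the
answers of the first observer.

\begin{lemma}\label{recursion}
Let $x\in\R^n$ satisfy
\begin{equation}\label{short}
\|x\|^2+x_j^2<\tfrac12\qquad\text{for }j=1,\dots,n .
\end{equation}
Then there is a function $f$ of $\varepsilon_1,\dots,\varepsilon_n$ such that
$|f|\leq1$ and $\E[f\varepsilon_j]=x_j$ for every $j$.
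\end{lemma}

\begin{proof}
Start from $f_0=0$, write $q_j=\E(1-f_j^2)$, and define
\[
f_j=f_{j-1}+a_j\varepsilon_j(1-f_{j-1}^2),\qquad a_j=\frac{x_j}{q_{j-1}} .
\]
We show by induction that $f_j$ is a well-defined function of
$\varepsilon_1,\dots,\varepsilon_j$, and that
\begin{equation}\label{invariant}
|f_j|\leq1,\qquad q_j^2\geq1-2\sum_{k\leq j}x_k^2 .
\end{equation}
This is clear for $j=0$. If it holds for $j-1$, then $q_{j-1}\geq0$, and
(\ref{short}) gives $q_{j-1}^2>4x_j^2$. Thus $a_j$ is defined and $|a_j|<1/2$,
whence
\[
|f_j|\leq|f_{j-1}|+\tfrac12(1-f_{j-1}^2)=1-\tfrac12(1-|f_{j-1}|)^2\leq1 .
\]
Moreover, $\varepsilon_j$ is independent of $f_{j-1}$ and
$0\leq1-f_{j-1}^2\leq1$, so
\[
q_j=q_{j-1}-a_j^2\,\E\big[(1-f_{j-1}^2)^2\big]\geq(1-a_j^2)\,q_{j-1}.
\]
Squaring, we find $q_j^2\geq(1-2a_j^2)q_{j-1}^2=q_{j-1}^2-2x_j^2$. This proves
(\ref{invariant}).

Now take $f=f_n=\sum_ka_k\varepsilon_k(1-f_{k-1}^2)$. For $k\neq j$ the product
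$\varepsilon_j\varepsilon_k(1-f_{k-1}^2)$ has mean zero, since the sign with
the larger index is independent of the other factors. Hence
$\E[f\varepsilon_j]=a_jq_{j-1}=x_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{local}]
Consider a realization of $\gamma$ in which every row satisfies (\ref{short}),
and let $F_i$ be the function that Lemma \ref{recursion} assigns to the $i$-th
row. Then $\gamma_{i,j}=\E_\varepsilon[F_i\varepsilon_j]$ for all $i,j$, so
$\gamma$ is local by (\ref{model}).

To bound the probability that (\ref{short}) fails, fix $i$, $j$ and
$0<t\leq1/8$. By Markov's inequality, Remark \ref{independence} and Lemma
\ref{coordinate}(ii),
\begin{align*}
\Pr\Big(\sum_{k=1}^n\gamma_{i,k}^2+\gamma_{i,j}^2\geq\frac12\Big)
&\leq e^{-tm/2}\big(\E e^{tX^2}\big)^{n-1}\,\E e^{2tX^2}\\
&\leq\sqrt2\,e^{-t\beta n/2}(1-2t)^{-n/2}=\sqrt2\,e^{-cn},
\end{align*}
where $c=\frac12\big(\beta t+\ln(1-2t)\big)$. As a function of $t$, $c$
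vanishes at $0$ and has derivative $\beta/2-1>0$ there. Hence $c>0$ for some
$t\in(0,1/8]$ depending only on $\beta$. Summing over the $n^2$ pairs $(i,j)$
proves the theorem.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABGNSS} S. Abbasi-Zadeh, N. Bansal, G. Guruganesh, A. Nikolov,
R. Schwartz, M. Singh, \emph{Sticky Brownian rounding and its applications to
constraint satisfaction problems}, arXiv:1812.07769.

\bibitem{AN} N. Alon, A. Naor, \emph{Approximating the cut-norm via
Grothendieck's inequality}, SIAM J. Comput. 35 (2006), 787--803.

\bibitem{Bell} J. S. Bell, \emph{On the Einstein Podolsky Rosen paradox},
Physics 1 (1964), 195--200.

\bibitem{EN} R. Eldan, A. Naor, \emph{Krivine diffusions attain the
Goemans--Williamson approximation ratio}, arXiv:1906.10615.

\bibitem{Fournier} J. J. F. Fournier, \emph{On a theorem of Paley and the
Littlewood conjecture}, Ark. Mat. 17 (1979), 199--216.

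\bibitem{GJPV} C. E. Gonz\'alez-Guill\'en, C. H. Jim\'enez, C. Palazuelos,
I. Villanueva, \emph{Sampling quantum nonlocal correlations with high
probability}, Comm. Math. Phys. 344 (2016); arXiv:1412.4010.

\bibitem{GLPV} C. E. Gonz\'alez-Guill\'en, C. Lancien, C. Palazuelos,
I. Villanueva, \emph{Random quantum correlations are generically
non-classical}, Ann. Henri Poincar\'e 18 (2017); arXiv:1607.04203.

\bibitem{Grothendieck} A. Grothendieck, \emph{R\'esum\'e de la th\'eorie
m\'etrique des produits tensoriels topologiques}, Bol. Soc. Mat. S\~ao Paulo 8
(1953), 1--79.

\bibitem{LO} R. Lata{\l}a, K. Oleszkiewicz, \emph{On the best constant in the
Khinchin--Kahane inequality}, Studia Math. 109 (1994), 101--104.

\bibitem{PS} L. Pigno, B. Smith, \emph{A Littlewood--Paley inequality for
analytic measures}, Ark. Mat. 20 (1982).

\bibitem{Stojnic} M. Stojnic, \emph{Bounding ground state energy of Hopfield
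models}, arXiv:1306.3764.

\bibitem{Szarek} S. J. Szarek, \emph{On the best constants in the Khinchin
inequality}, Studia Math. 58 (1976), 197--208.

\bibitem{TT} C. Tang, T. Tkocz, \emph{Szarek and Ball made simple},
arXiv:2610.28384.

\bibitem{Tsirelson} B. S. Tsirelson, \emph{Some results and problems on quantum
Bell-type inequalities}, Hadronic J. Suppl. 8 (1993), 329--345.

\end{thebibliography}

\end{document}
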